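# Pricing for Every Fairness Order at Once in Repeated Bilateral Trade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bachoc, Cesari and Colomboni (2026) score a trade by the Hölder mean of order $\lambda$ of the two traders' gains, and learn the best price for a given order. The orders run from Rawlsian fairness at $\lambda=-\infty$ to efficiency at $\lambda=1$. We ask what a price tuned to one order achieves at the others, and whether the platform has to choose an order at all.

For independent valuations, a lottery between just two prices, a Rawlsian one and an efficient one, is within a factor $13$ of the best price for every $\lambda\in[-\infty,1]$ simultaneously. A learner with two-bit feedback achieves the factor $15$ over $T$ rounds, up to an additive $O(\log^2T)$ and with no density assumption. Without independence no constant factor is possible: with full feedback, the optimal factor is $\Theta(\sqrt{\log\log T})$.

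We also describe how optimal prices depend on $\lambda$ in independent markets. Every optimal price is approximately efficient or approximately Rawlsian. Optimizing a positive order $\lambda$ instead of a positive order $\mu$ costs exactly a factor $2^{|1/\lambda-1/\mu|}$ in the worst case. Finally, the only pair of orders $\lambda<\mu<1$ for which raising the order can never reduce efficiency is $(0,1/2)$.

## 1 Introduction

Consider a platform that meets a new seller and a new buyer in each round $t$, with private valuations $S_t,B_t\in[0,1]$. It posts one price $P_t$ and learns which of the two traders accept it. If $S_t\le P_t\le B_t$, they trade and gain $P_t-S_t$ and $B_t-P_t$. Bachoc, Colomboni and Kaufmann (2026), for $\lambda\le0$, and Bachoc, Cesari and Colomboni (2026), for $0<\lambda\le1$, aggregate these gains by

$$M_\lambda(x,y):=\Big(\frac{x^\lambda+y^\lambda}{2}\Big)^{1/\lambda},\qquad M_0(x,y):=\sqrt{xy},\qquad M_{-\infty}(x,y):=\min\{x,y\},$$

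extended by continuity to $xy=0$. We refer to the second paper as BCC.

The axioms in BCC single out this family, but no particular member of it. A platform must therefore pick an order, and it may later be judged by another one. It is also natural to expect that raising $\lambda$ gradually trades fairness for efficiency. This holds for the score of a single trade. We examine whether it holds for the price that the platform ends up posting.

### 1.1 Contributions

We first show that, under independence, the choice of an order can be avoided at a constant cost. A lottery on two prices serves all orders (Section 2.2), and such a lottery can be learned from two-bit feedback (Section 2.3). Randomization is necessary, and the factor cannot be less than $2$. The learning guarantee covers arbitrary marginals, for which BCC prove that ordinary regret is linear at every positive order.

Then, in Section 2.4, we study the optimal price as a function of the order. The passage from fairness to efficiency takes place in a window of bounded width in $1/\lambda$. We compute the worst-case loss between any two positive orders. We also determine all the ways in which finitely many orders can be ranked by the efficiency of their optimal prices.

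Finally, Section 3 removes independence. If the optimal gain from trade is at least $\varepsilon$, the best possible factor is $\Theta(\sqrt{\log\log(1/\varepsilon)})$. This becomes $\Theta(\sqrt{\log\log T})$ online.

### 1.2 Techniques and challenges

BCC write the objective as a multiple of the gain from trade plus an integral against a singular kernel. Our main lemma bounds this integral by $12$ times the optimal Rawlsian value, uniformly in $\lambda$. No such bound holds trade by trade. The proof uses independence to obtain a product of two tail bounds, and then shows that the kernel has a bounded logarithmic moment along rays.

Without independence, two separate effects produce the rate. The optimal value varies over all orders by only a factor $e^A=O(\log(1/\varepsilon))$. After a change of variable, its logarithm is convex up to a quadratic term, so that $O(\sqrt A)$ prices suffice. The matching construction repeats each of several unequal splits on exponentially many scales. A change of price can then rebalance only a negligible share of the trades.

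### 1.3 Model and objectives

A *market* is a law $\nu$ of $(S,B)$ on $[0,1]^2$ with $\mathbb P(S<B)>0$. The pairs $(S_t,B_t)$ are i.i.d. with law $\nu$. The market is *independent* if $\nu$ is a product, and $\mathcal D_L$ is the class of independent markets whose marginals have densities bounded by $L$. We write $F_S(v):=\mathbb P(S\le v)$ and $F_B^\circ(w):=\mathbb P(B\ge w)$. *Two-bit feedback* reveals $\mathbb I\{S_t\le P_t\}$ and $\mathbb I\{P_t\le B_t\}$ after round $t$, while *full feedback* reveals $(S_t,B_t)$. Set

$$G_\lambda(p):=\mathbb E\big[\mathbb I\{S\le p\le B\}M_\lambda(p-S,B-p)\big],\qquad G_\lambda^\star:=\max_{p\in[0,1]}G_\lambda(p)>0 .$$

The maximum exists by upper semicontinuity. A maximizer is called *$\lambda$-optimal*. We call it *efficient* if $\lambda=1$ and *Rawlsian* if $\lambda=-\infty$.

A lottery $\pi$ on prices is *$\alpha$-universal* if $G_\lambda^\star\le\alpha\int G_\lambda\,\mathrm d\pi$ for all $\lambda\in[-\infty,1]$. A learner is *$(\alpha,r)$-universal* on a class of markets if, in each of them,

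$$T\,G_\lambda^\star\le\alpha\,\mathbb E\Big[\sum_{t=1}^TG_\lambda(P_t)\Big]+r\qquad\text{for all }\lambda\in[-\infty,1].$$

Let $\omega_\lambda:=M_\lambda(2,0)$, which is $2^{1-1/\lambda}$ for $\lambda>0$ and $0$ otherwise. The mean $M_\lambda$ is nondecreasing in $\lambda$, while $(x^\lambda+y^\lambda)^{1/\lambda}$ is nonincreasing in $\lambda>0$. Hence

$$\max\{G_{-\infty},\,\omega_\lambda G_1\}\le G_\lambda\le G_1. \tag{1}$$

The letters $c,C,C_0$ denote positive absolute constants, which we do not optimize.

### 1.4 Related work

The closest references are those on fair bilateral trade. Bachoc, Cesa-Bianchi, Cesari and Colomboni (2024) introduced the Rawlsian objective. They observed that an efficient price can obtain an arbitrarily small fraction of the Rawlsian optimum, which is the precursor of our Theorem 2.6. Bachoc, Colomboni and Kaufmann (2026) use one exploration phase for all $\lambda\le0$, but recommend a separate price for each order. Babaioff, Feng and Manaker Morag (2025) bound the efficiency cost of a different fairness requirement, imposed on expected utilities. Azar, Fiat and Fusco (2022) studied multiplicative guarantees for learning the gain from trade.

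There is also a literature on optimizing many fairness objectives at once, including Goel and Meyerson (2006), Barman, Khan and Maiti (2022), and the portfolios of Gupta, Moondra and Singh (2023). For Hölder means, Kim et al. (2025) construct portfolios whose size is logarithmic in the ratio of the largest to the smallest reward. In our notation, geometric thresholds on the optimal value give $O(1+A)$ prices. We obtain the optimal $O(\sqrt{1+A})$ in general, and two under independence. In resource allocation, Bertsimas, Farias and Trichakis (2012) bound the efficiency cost of $\alpha$-fairness, and Tang, Wang and Low (2006) show that network throughput need not be monotone in the fairness parameter.

Several of our tools are known. Our use of tail bounds is a form of Kolmogorov's weak-$L^1$ inequality. Lemma D.1 uses a geometric grid around an efficient price, as in Bernasconi et al. (2024). Lemma D.2 adapts the approximation of convex functions by tangents (Rote, 1992). Appendix C uses the equal-revenue distribution from auction theory.

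## 2 Main results under independence

### 2.1 Kernel lemma

Let $\mathcal I_\lambda:=G_\lambda-\omega_\lambda G_1$ and $H_\lambda:=\partial_x\partial_yM_\lambda\ge0$. For every independent market and $\lambda\in(0,1]$, the representation lemma of BCC (their Lemma 2.1) states that

$$\mathcal I_\lambda(p)=\int_0^\infty\!\!\int_0^\infty H_\lambda(x,y)F_S(p-x)F_B^\circ(p+y)\,\mathrm dx\,\mathrm dy, \tag{2}$$

$$G_1(p)=\frac12\Big[F_B^\circ(p)\int_0^pF_S+F_S(p)\int_p^1F_B^\circ\Big]. \tag{3}$$

Identity (2) also holds for $\lambda=0$, by Tonelli's theorem and $\sqrt{xy}=\int_0^x\int_0^yH_0$. We compare $\mathcal I_\lambda$ with

$$\Pi:=\sup_{v\le w}\,(w-v)F_S(v)F_B^\circ(w).$$

When $S\le v\le w\le B$, the price $(v+w)/2$ gives each trader at least $(w-v)/2$. Therefore

$$G_{-\infty}\big(\tfrac{v+w}2\big)\ge\tfrac12(w-v)F_S(v)F_B^\circ(w),\qquad \Pi\le2G_{-\infty}^\star. \tag{4}$$

**Lemma 2.1 (Kernel lemma; proved in Appendix A).** *In every independent market, for all $\lambda\in[-\infty,1]$ and $p\in[0,1]$,*

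$$\mathcal I_\lambda(p)\le6\Pi\qquad\text{and}\qquad\mathcal I_\lambda(p)\le C_0\,G_{-\infty}(p)+\Pi/8 .$$

### 2.2 A universal lottery

**Theorem 2.2 (Two prices serve every order; proved in Appendices A and C).** *In every independent market and for all $\lambda\in[-\infty,1]$,*

$$\max\{G^\star_{-\infty},\,\omega_\lambda G_1^\star\}\le G_\lambda^\star\le12\,G^\star_{-\infty}+\omega_\lambda G_1^\star .$$

*Posting an efficient price with probability $1/13$ and a Rawlsian price otherwise is $13$-universal.*

*Conversely, for every $\alpha<2$, some market in $\mathcal D_3$ has no $\alpha$-universal lottery. For every $\alpha<\infty$, some market in $\mathcal D_3$ has no $\alpha$-universal deterministic price.*

**Remark 2.3 (Other scores; proved in Appendix C).** The theorem depends on the Hölder family. For the class of all symmetric, concave, homogeneous scores, no constant factor is achievable by lotteries, even on $\mathcal D_3$.

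### 2.3 Learning without choosing an order

The learner sweeps once through a fine grid, and builds lower estimates of $F_S$ and $F_B^\circ$. A *block* is a set of consecutive grid prices. We count acceptances over blocks of variable size, so that small probabilities are estimated at a coarser resolution.

**Algorithm 1 (Sweep and mix).** The input is the horizon $T$. Set $n:=\lfloor T/200\rfloor$ and $\ell:=\lceil10^5\log T\rceil$.

1. Post each price $(i-\frac12)/n$, $i=1,\dots,n$, once.
2. Set $\widehat F_S(v):=0.99\,\ell/m$, where $m$ is the smallest size of a block in $[0,v]$ with at least $\ell$ seller acceptances. Set $\widehat F_S(v):=0$ if there is no such block. Define $\widehat F_B^\circ(w)$ in the same way from buyer acceptances in $[w,1]$.
3. Let $p_{\rm f}$ be the midpoint of a pair $v\le w$ maximizing $(w-v)\widehat F_S(v)\widehat F_B^\circ(w)$.
4. Let $p_{\rm e}$ maximize the function $\widehat G_1$ obtained by substituting the estimates in (3).
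5. In each remaining round, post $p_{\rm e}$ with probability $1/7$ and $p_{\rm f}$ otherwise.

**Theorem 2.4 (Universal learning; proved in Appendix B).** *For $T\ge2$, Algorithm 1 is $(15,\,C\log^2T)$-universal on the class of all independent markets.*

### 2.4 The optimal price as a function of the order

Let $\kappa:=\log_2(G_1^\star/G_{-\infty}^\star)$. The next theorem locates the passage from fairness to efficiency at $1/\lambda=\kappa+O(1)$.

**Theorem 2.5 (Fair or efficient; proved in Appendix A).** *In every independent market, every $\lambda$-optimal price $p$ satisfies*

$$G_1(p)\ge\tfrac12G_1^\star\qquad\text{or}\qquad G_{-\infty}(p)\ge c\,G^\star_{-\infty}.$$

*The second inequality holds whenever $\lambda\le0$ or $1/\lambda\ge\kappa+2$. Moreover, $G_1(p)\ge(1-6\cdot2^{1/\lambda-\kappa})G_1^\star$ for every $\lambda>0$.*

Next, fix $L\ge3$. Let $\rho(\lambda,\mu)$ be the supremum of $G_\mu^\star/G_\mu(p)$ over markets in $\mathcal D_L$ and $\lambda$-optimal prices $p$.

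**Theorem 2.6 (Price of fairness; proved in Appendix C).** *For $\lambda,\mu\in(0,1]$,*

$$\rho(\lambda,\mu)=2^{|1/\lambda-1/\mu|}.$$

*If exactly one of the orders is positive, then $\rho(\lambda,\mu)=\infty$. If $\lambda,\mu\in[-\infty,0]$, then $\rho(\lambda,\mu)\le C$.*

Thus all non-positive orders are interchangeable up to an absolute constant, whereas two small positive orders can be arbitrarily far apart.

Finally, consider a set $\Lambda\subset[-\infty,1)$ of $k$ orders and a bijection $e:\Lambda\to\{1,\dots,k\}$. A market *realizes* the ranking $e$ if, whenever $e(\lambda)<e(\mu)$, every $\lambda$-optimal price has a strictly smaller value of $G_1$ than every $\mu$-optimal price.

**Theorem 2.7 (Efficiency rankings; proved in Appendix C).** *In every market, each $\frac12$-optimal price is at least as efficient as each $0$-optimal price. There is no other restriction: a ranking $e$ is realized in $\mathcal D_3$ unless $\{0,\frac12\}\subset\Lambda$ and $e(0)>e(\frac12)$.*

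For instance, efficiency can strictly decrease at each step as $\lambda$ runs through $0.01,0.02,\dots,0.99$. The theorem concerns the signs of these changes, which may be small.

## 3 Tight bounds without independence

We now allow any joint law of $(S,B)$. The intermediate orders can then require prices of their own.

**Theorem 3.1 (Dependent markets; proved in Appendices D and E).** *Let $\varepsilon>0$ be sufficiently small.*

1. *Every market with $G_1^\star\ge\varepsilon$ has a set of at most $C\sqrt{\log\log(1/\varepsilon)}$ prices that contains, for each $\lambda\in[-\infty,1]$, a price $p$ with $G_\lambda(p)\ge G_\lambda^\star/6$. The uniform lottery on this set is $6C\sqrt{\log\log(1/\varepsilon)}$-universal.*
2. *Some market with $G^\star_{-\infty}\ge\varepsilon$ and joint density at most $2$ has no $c\sqrt{\log\log(1/\varepsilon)}$-universal lottery.*

**Corollary 3.2 (Online factor; proved in Appendices D and E).** *Fix $\delta>0$ and let $T$ be large. With full feedback, some learner is $\big(C\sqrt{\log\log T},\,C\sqrt{T\log\log T}\big)$-universal on all markets. Under any feedback, a learner that is $(\alpha,T^{1-\delta})$-universal on the markets with joint density at most $2$ has $\alpha\ge c\sqrt{\log\log T}$.*

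## 4 Conclusions

In independent markets, the two ends of the Hölder family control all of it up to a constant factor. A platform can serve every order by alternating between two prices, and it can learn them from two-bit feedback. The order itself is an unreliable control of efficiency, since raising it can move efficiency in either direction. Dependence makes the cost of serving every order unbounded, though it grows very slowly.

Two questions remain open. The best constant in Theorem 2.2 lies between $2$ and $13$. For dependent markets, our online upper bound uses full feedback, and we do not know the optimal factor with two-bit feedback.

## AI Disclosure

This paper, including its proofs, was written by an AI system.

## Appendix A. Proofs of Lemma 2.1 and its consequences

**Proof of Lemma 2.1.** For $\lambda<0$ we have $\mathcal I_\lambda=G_\lambda\le G_0=\mathcal I_0$, so we may assume $\lambda\in[0,1]$. Put $f(x):=F_S(p-x)$, $g(y):=F_B^\circ(p+y)$ and $q:=f(0)g(0)$. If $q=0$, then $\mathcal I_\lambda(p)=0$, so assume $q>0$.

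*Integrals along rays.* For $z\in(0,1]$, let

$$W(z):=\int_0^\infty\big[f(zy)g(y)+f(y)g(zy)\big]\,\mathrm dy .$$

The kernel is symmetric and homogeneous of degree $-1$. We split (2) along the diagonal, and substitute $x=zy$ on one side and $y=zx$ on the other. This gives

$$\mathcal I_\lambda(p)=\int_0^1H_\lambda(z,1)W(z)\,\mathrm dz. \tag{5}$$

By the definition of $\Pi$, we have $xf(x)g(0)\le\Pi$ and $yf(0)g(y)\le\Pi$. With $d:=\Pi/q$, it follows that

$$f(x)g(y)\le q\min\{1,d/x\}\min\{1,d/y\}.$$

Set $x=zy$ and integrate over $y$ in $[0,d]$, $[d,d/z]$ and $[d/z,\infty)$. The three contributions are at most $\Pi$, $\Pi\log(1/z)$ and $\Pi$. By symmetry,

$$W(z)\le2\Pi\big(2+\log(1/z)\big). \tag{6}$$

Also, $G_{-\infty}(p)=\int_0^\infty fg$, and $f,g$ are nonincreasing. Hence

$$W(z)\le2\int_0^\infty f(zy)g(zy)\,\mathrm dy=2G_{-\infty}(p)/z. \tag{7}$$

*The first bound.* For $s\ge0$, let $\tau(s):=\int_0^{e^{-s}}H_\lambda(z,1)\,\mathrm dz$. For $\lambda=0$, this equals $e^{-s/2}/2$. For $\lambda=1/u>0$, the identity $\partial_yM_\lambda(z,1)=2^{-u}(1+z^{1/u})^{u-1}$ gives

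$$\tau(s)=2^{-u}\big[(1+e^{-s/u})^{u-1}-1\big].$$

In both cases $\tau(0)\le1/2$. By (6) and Tonelli's theorem,

$$\int_0^{e^{-s}}H_\lambda(z,1)W(z)\,\mathrm dz\le2\Pi\Big[(2+s)\tau(s)+\int_s^\infty\tau\Big]. \tag{8}$$

We claim that $\int_0^\infty\tau\le2$. For $\lambda=0$ the integral is $1$. Otherwise it equals $u2^{-u}I(u)$, where

$$I(u):=\int_1^2\frac{v^{u-1}-1}{v-1}\,\mathrm dv,\qquad I(1)=0,\qquad I(u+1)=I(u)+\frac{2^u-1}{u}.$$

We must show that $I(u)\le2^{u+1}/u$ for $u\ge1$. The function $I$ is increasing.

- On $[1,3]$, we have $I(u)\le I(3)=5/2<2e\log2\le2^{u+1}/u$.
- On $[3,4]$, we have $I(u)\le I(4)=29/6<16/3\le2^{u+1}/u$.
- If the bound holds at some $u\ge3$, then $I(u+1)\le3\cdot2^u/u\le2^{u+2}/(u+1)$.

This proves the claim. Taking $s=0$ in (8) and using (5), we obtain $\mathcal I_\lambda(p)\le6\Pi$.

*The second bound.* We first show that $\tau(s)\le3e^{-\sqrt s}$ for every $\lambda\in[0,1]$. Note that $e^{-3s/8}\le3e^{-\sqrt s}$, since $\sqrt s-3s/8\le2/3$. This settles $\lambda=0$.

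For $\lambda=1/u$, put $w:=e^{-s/u}$. Since $1-(1+w)^{1-u}\le uw$,

$$\tau(s)\le\Big(\frac{1+w}2\Big)^u\min\{1,uw\}.$$

For $x\in[0,1]$, we have $(1+e^{-x})/2=e^{-x/2}\cosh(x/2)\le e^{-3x/8}$. If $s\le u$, this yields $\tau(s)\le e^{-3s/8}$. If $s\ge u$, it yields

$$\tau(s)\le ue^{-u/8}\,e^{-u/4-s/u}\le3e^{-\sqrt s}.$$

Consequently, there is an absolute constant $s_0$ at which the bracket in (8) is at most $1/16$ for every $\lambda$. The range $z\le e^{-s_0}$ then contributes at most $\Pi/8$ to (5). By (7) and $\tau(0)\le1/2$, the remaining range contributes at most $e^{s_0}G_{-\infty}(p)$. We take $C_0:=e^{s_0}$. ∎

**Proof of Theorem 2.2, first part.** The lower bound on $G^\star_\lambda$ follows from (1). By Lemma 2.1 and (4),

$$G_\lambda^\star\le\omega_\lambda G_1^\star+6\Pi\le\omega_\lambda G_1^\star+12G^\star_{-\infty}. \tag{9}$$

If $p$ is efficient and $p'$ is Rawlsian, then (1) bounds the right-hand side by $G_\lambda(p)+12G_\lambda(p')$. ∎

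**Proof of Theorem 2.5.** Suppose first that $\mathcal I_\lambda(p)\ge G^\star_{-\infty}/2$. The second bound of Lemma 2.1 and (4) then give $G_{-\infty}(p)\ge G^\star_{-\infty}/(4C_0)$.

Otherwise $\mathcal I_\lambda(p)<G_\lambda^\star/2$, so that

$$\omega_\lambda G_1(p)>\tfrac12G_\lambda^\star\ge\tfrac12\max\{\omega_\lambda G_1^\star,\,G^\star_{-\infty}\}.$$

This forces $\lambda>0$ and $G_1(p)>G_1^\star/2$. It also forces $\omega_\lambda2^\kappa>1/2$, that is, $1/\lambda<\kappa+2$.

For the last assertion, divide $\omega_\lambda G_1^\star\le G_\lambda(p)\le\omega_\lambda G_1(p)+12G^\star_{-\infty}$ by $\omega_\lambda G_1^\star$. ∎

## Appendix B. Proof of Theorem 2.4

Set $\eta:=1.02\,\ell/n$ and $\beta:=0.97$. We may assume $n\ge1$ and $\eta\le1$, since otherwise $T$ is bounded by an absolute constant.

**The good event.** For a given block and trader, the number of acceptances is a sum of independent Bernoulli variables. Let $\mathcal E$ be the event that each such count is less than $\ell$ if its mean is below $0.99\ell$, and at least $\ell$ if its mean is at least $1.01\ell$. By Chernoff's bounds, each requirement fails with probability at most $e^{-\ell/30000}\le T^{-3}$. Hence $\mathbb P(\mathcal E^c)\le2n^2T^{-3}\le1/T$. We work on $\mathcal E$.

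A block of size $m$ in $[0,v]$ has mean seller count at most $mF_S(v)$. Thus $\widehat F_S\le F_S$, and likewise $\widehat F_B^\circ\le F_B^\circ$.

In the other direction, suppose that $F_S(v)\ge a>0$ and $v+\eta/a\le1$. The interval $[v,v+\eta/a]$ contains a block of size $\lceil1.01\ell/a\rceil\le1.02\ell/a$, whose mean count is at least $1.01\ell$. The same argument applies to buyers. So, whenever the shifted points lie in $[0,1]$,

$$F_S(v)\ge a\ \Rightarrow\ \widehat F_S(v+\eta/a)\ge\beta a,\qquad F_B^\circ(w)\ge a\ \Rightarrow\ \widehat F_B^\circ(w-\eta/a)\ge\beta a. \tag{10}$$

**The fair price.** Take $v\le w$, and let $a:=F_S(v)$ and $b:=F_B^\circ(w)$. Suppose that $ab(w-v)>2\eta$. The points $v':=v+\eta/a$ and $w':=w-\eta/b$ satisfy

$$ab(w'-v')\ge ab(w-v)-2\eta>0.$$

By (10), the maximum in step 3 is therefore at least $\beta^2(\Pi-2\eta)$. Since the estimates are lower bounds, (4) gives

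$$\Pi\le2\beta^{-2}G_{-\infty}(p_{\rm f})+2\eta. \tag{11}$$

**The efficient price.** Let $\eta':=\eta(2+\log(1/\eta))$. We show that

$$G_1^\star\le2\beta^{-2}G_1(p_{\rm e})+\eta'. \tag{12}$$

Assume $G_1^\star>\eta'$, and let $p$ be efficient. One of the two terms in the bracket of (3) is at least $G_1^\star$. By symmetry, suppose that $a\int_p^1F_B^\circ\ge G_1^\star$, where $a:=F_S(p)$. Then $a(1-p)>\eta$, so $p':=p+\eta/a\le1$ and $\widehat F_S(p')\ge\beta a$.

For $q\in(0,1]$, let $b(q):=\max\{w\in[0,1]:F_B^\circ(w)\ge q\}$, so that $\int_p^1F_B^\circ=\int_0^1(b(q)-p)_+\,\mathrm dq$. By (10) and monotonicity, $\widehat F_B^\circ\ge\beta q$ on $[0,b(q)-\eta/q]$. Therefore

$$\int_{p'}^1\widehat F_B^\circ\ge\beta\int_0^1\Big(b(q)-\frac\eta q-p'\Big)_+\mathrm dq\ge\beta\Big[\int_p^1F_B^\circ-\frac\eta a-\int_0^1\min\Big\{1,\frac\eta q\Big\}\mathrm dq\Big].$$

The last integral equals $\eta(1+\log(1/\eta))$. Multiplying by $\beta a$ gives $2\widehat G_1(p')\ge\beta^2(G_1^\star-\eta')$. Since $G_1(p_{\rm e})\ge\widehat G_1(p_{\rm e})\ge\widehat G_1(p')$, this proves (12).

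**Conclusion.** Combining (9), (11), (12) and (1), we have on $\mathcal E$, for every $\lambda$,

$$G_\lambda^\star\le14\beta^{-2}\Big[\tfrac17G_\lambda(p_{\rm e})+\tfrac67G_\lambda(p_{\rm f})\Big]+\eta'+12\eta .$$

Taking expectations adds at most $1/T$. Step 5 lasts at least $0.995\,T$ rounds, and $14/(0.995\beta^2)<15$. Finally, $T(\eta'+12\eta)+1=O(\log^2T)$. ∎

## Appendix C. Constructions of independent markets

### C.1 Gluing local markets

A *local market* is a pair of finite measures on $\mathbb R$, one for sellers and one for buyers, with bounded densities and compact supports. Its objective $g_\lambda:\mathbb R\to[0,\infty)$ is defined like $G_\lambda$, using the product of the two measures. Lemma 2.1 and (6) apply to local markets, by normalizing the masses and rescaling the line.

**Lemma C.1 (Gluing).** *Consider $k$ local markets with objectives $g^1_\lambda,\dots,g^k_\lambda$, and let $\varepsilon>0$. There exist a market in $\mathcal D_3$, a constant $\gamma>0$, a partition of $[0,1]$ into intervals $J_1,\dots,J_k$, and affine maps $\iota_j$, such that $g^j_\lambda$ vanishes outside $\iota_j(J_j)$ and*

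$$\big|\gamma G_\lambda(p)-g_\lambda^j(\iota_j(p))\big|\le\varepsilon\qquad\text{for all }j,\ p\in J_j,\ \lambda\in[-\infty,1].$$

**Proof.** Shrink the local markets by a common factor. Translate them into disjoint closed subintervals of $(1/3,2/3)$, ordered from left to right, and let $J_j$ contain the $j$th subinterval.

For small $\theta,\delta>0$, multiply the $j$th seller measure by $\theta\delta^{k-j}$ and the $j$th buyer measure by $\theta\delta^{j-1}$. Choose $\theta$ so that all densities are at most $1$. Spread the missing seller mass uniformly on $[2/3,1]$, and the missing buyer mass uniformly on $[0,1/3]$. These added traders never trade, and both densities are at most $3$.

A seller from market $i$ can trade with a buyer from market $j$ only if $i\le j$. Such pairs carry the factor $\theta^2\delta^{k-1}\delta^{j-i}$. After division by $\theta^2\delta^{k-1}$ and by the shrinking factor, the terms with $i=j$ give the local objectives. The other terms are $O(\delta)$, uniformly in $p$ and $\lambda$. ∎

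### C.2 The price of fairness

We use two local markets.

- In the *balanced* market, sellers are uniform on $[-1-\varepsilon,-1]$ and buyers are uniform on $[1,1+\varepsilon]$. Then $\max g_\lambda\in[1,1+\varepsilon]$ for every $\lambda$.
- In the *one-sided* market $O_R$, sellers are uniform on $[-1,0]$ and buyers have density $2/(Rb^2)$ on $[1,e^R]$. Direct integration gives $\max g_1\in[1,1+1/R]$ and $\Pi\le4/R$. By (1) and Lemma 2.1, $\max g_\lambda\in[\omega_\lambda,\omega_\lambda+25/R]$ for every $\lambda$.

Multiply the seller measure of the balanced market by $a$, and glue it to $O_R$ with $R$ large. For all $a,\varepsilon>0$, after adjusting the accuracies, we obtain a market in $\mathcal D_3$ such that

$$\Big|\sup_{J_1}\gamma G_\lambda-a\Big|\le\varepsilon,\qquad\Big|\sup_{J_2}\gamma G_\lambda-\omega_\lambda\Big|\le\varepsilon\qquad\text{for all }\lambda. \tag{13}$$

**Proof of Theorem 2.2, second part.** Take $a=\sqrt\varepsilon$ in (13). On $J_1$ we have $G_1/G_1^\star=O(\sqrt\varepsilon)$, and on $J_2$ we have $G_0/G_0^\star=O(\sqrt\varepsilon)$. This rules out deterministic prices. It also gives $G_1/G_1^\star+G_0/G_0^\star\le1+O(\sqrt\varepsilon)$ everywhere. An $\alpha$-universal lottery must therefore satisfy $2/\alpha\le1+O(\sqrt\varepsilon)$. ∎

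**Proof of Theorem 2.6.** For $0<\lambda\le\mu\le1$, the monotonicity properties behind (1) give $G_\lambda\le G_\mu\le(\omega_\mu/\omega_\lambda)G_\lambda$. Hence both $\rho(\lambda,\mu)$ and $\rho(\mu,\lambda)$ are at most $\omega_\mu/\omega_\lambda=2^{1/\lambda-1/\mu}$.

For the lower bounds, let $\lambda<\mu$ with $\mu>0$. If $a=\omega_\lambda+3\varepsilon$ in (13), then all $\lambda$-optimal prices lie in $J_1$. If $a=\omega_\mu-3\varepsilon$, then all $\mu$-optimal prices lie in $J_2$. Thus

$$\rho(\lambda,\mu)\ge\frac{\omega_\mu-\varepsilon}{\omega_\lambda+4\varepsilon},\qquad\rho(\mu,\lambda)\ge\frac{\omega_\mu-4\varepsilon}{\omega_\lambda+\varepsilon}.$$

As $\varepsilon\to0$, both bounds tend to $\omega_\mu/\omega_\lambda$, which is infinite if $\lambda\le0$.

Finally, let $\lambda,\mu\le0$ and let $p$ be $\lambda$-optimal. By (9) and Theorem 2.5, $G_\mu^\star\le12G^\star_{-\infty}\le(12/c)G_\mu(p)$. ∎

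**Proof of Remark 2.3.** For $i=1,\dots,k$, let $z_i:=\exp(-4^i)$ and

$$\phi_i(x,y):=\tfrac12\big[\min\{x/z_i,y\}+\min\{x,y/z_i\}\big]\le M_1(x,y).$$

The expected score under $\phi_i$ is $W(z_i)/2$. Consider $O_{4^j}$ with its seller measure multiplied by $2^j$. By (6) when $j\ge i$, and by $\phi_i\le M_1$ when $j<i$, every price there has $\phi_i$-value at most $6\cdot2^{i-|i-j|}$. When $j=i$, the price $1$ has value at least $2^i(1-4^{-i})\ge\frac34\cdot2^i$.

Glue these $k$ markets with a small error. At every price, the $k$ ratios of value to optimal value sum to at most $25$. So every lottery loses a factor $k/25$ for some $\phi_i$. ∎

### C.3 Efficiency rankings

**Lemma C.2 (Linear relations between Hölder means).** *Every finite linear relation among the functions $x\mapsto M_\mu(x,1)$ on $[1,\infty)$, with $\mu\in[-\infty,1]$, is a multiple of $M_0-2M_{1/2}+M_1=0$.*

**Proof.** By symmetry and homogeneity, a relation gives $\sum_\mu a_\mu M_\mu(e^t,e^{-t})=0$ for all real $t$. The function attached to $\mu$ is $e^{-|t|}$ for $\mu=-\infty$, is $1$ for $\mu=0$, and is $\cosh(\mu t)^{1/\mu}$ otherwise. Differentiability at $t=0$ forces $a_{-\infty}=0$.

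Call $\mu$ *regular* if $\mu=0$ or $1/\mu$ is a positive integer. The corresponding functions are entire. Each other function is holomorphic in the strip $|\operatorname{Im}t|<\pi/(2|\mu|)$.

Suppose that some non-regular order has a nonzero coefficient, and let $r$ be the largest absolute value of such an order. Put $t=iy$. The relation shows that

$$a_r\cos(ry)^{1/r}+a_{-r}\cos(ry)^{-1/r}$$

extends analytically across $y=\pi/(2r)$. Boundedness forces $a_{-r}=0$. Hence $r$ is non-regular and $a_r\ne0$. But an analytic function cannot vanish to the non-integer order $1/r$, a contradiction.

Only a constant and functions $\cosh(t/n)^n$ remain. Suppose that the largest $n$ with a nonzero coefficient is at least $3$. Its expansion in exponentials contains $e^{(1-2/n)t}$, which occurs in no other term, again a contradiction. We are left with $1$, $(1+\cosh t)/2$ and $\cosh t$. ∎

**Proof of Theorem 2.7.** We use the identity $G_1=2G_{1/2}-G_0$, which also appears in the lower-bound proof of BCC. Passing from a $0$-optimal price to a $\frac12$-optimal price cannot decrease $G_{1/2}$ and cannot increase $G_0$. So it cannot decrease $G_1$.

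*Target vectors.* Let $e$ be a ranking that is not excluded. Let $V\subset\mathbb R^{\Lambda\cup\{1\}}$ be the span of the vectors $m(x):=(M_\mu(x,1))_\mu$, $x\ge1$. We choose vectors $v^\lambda\in V$, for $\lambda\in\Lambda$, such that

$$v^\lambda_1=e(\lambda),\qquad v^\mu_\mu>v^\lambda_\mu\quad\text{for all distinct }\lambda,\mu\in\Lambda. \tag{14}$$

If $\{0,\frac12\}\not\subset\Lambda$, then $V$ is the whole space by Lemma C.2. We take $v^\lambda_\mu:=\mathbb I\{\lambda=\mu\}$ for $\mu\in\Lambda$.

Otherwise, $V$ is the hyperplane $2v_{1/2}=v_0+v_1$, and we modify the coordinates $0$ and $\frac12$. Set $v_0^0:=0$, $v_0^{1/2}:=-\frac12$, and $v_0^\lambda:=-k$ for all other $\lambda$. Then set $v^\lambda_{1/2}:=(v^\lambda_0+v^\lambda_1)/2$. Condition (14) holds because $e(\frac12)\ge e(0)+1$.

Choose a basis $m(x_1),\dots,m(x_d)$ of $V$. If $\bar v$ is a large multiple of $\sum_im(x_i)$, then $\bar v+v^\lambda=\sum_ic_i^\lambda m(x_i)$ with all $c_i^\lambda\ge0$.

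*Local markets.* Let $U_x$ be the uniform law on $[x,(1+\varepsilon^2)x]$. The local market indexed by $\lambda$ has buyer measure $U_1+\varepsilon\sum_ic^\lambda_iU_{x_i}$. Its seller measure is the reflection of the buyer measure about $0$.

All pairs trade at every price in $[-1,1]$. On this interval, each $g^\lambda_\mu$ is even and concave, hence maximal at $0$, and $g_1^\lambda$ is constant. Moreover,

$$g^\lambda_\mu(0)=1+2\varepsilon(\bar v_\mu+v^\lambda_\mu)+O(\varepsilon^2).$$

Outside $[-1,1]$, we have $g^\lambda_\mu\le M_\mu(2+2\varepsilon^2,\varepsilon^2)+O(\varepsilon)$. For $\mu\in\Lambda$, this tends to $\omega_\mu<1$.

Glue the local markets with error $\varepsilon^2$. For small $\varepsilon$, (14) places every $\mu$-optimal price in the copy of $[-1,1]$ belonging to local market $\mu$. There,

$$\gamma G_1=1+2\varepsilon(\bar v_1+e(\mu))+O(\varepsilon^2).$$

Hence the market realizes $e$. ∎

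## Appendix D. Upper bounds for Section 3

**Lemma D.1 (Range of the optimal value).** *In every market, $G_1^\star\le16\log_2(8/G_1^\star)\,G^\star_{-\infty}$.*

**Proof.** Let $p$ be efficient. For a pair with $s\le p\le b$, put $d:=\max\{p-s,b-p\}\ge(b-s)/2$. The pairs with $d>G_1^\star/2$ contribute at least $G_1^\star/2$ to $G_1(p)$.

For such a pair, choose the integer $j$ with $d/4<2^{-j}\le d/2$. It satisfies $1\le j\le\log_2(8/G_1^\star)$. One of the prices $p\pm2^{-j}$ gives both traders more than $d/4$. Thus the values of $G_{-\infty}$ at no more than $2\log_2(8/G_1^\star)$ prices sum to at least $G_1^\star/8$. ∎

**Lemma D.2 (Few prices for a semiconvex family).** *For each price $p$, let $f_p:[0,1]\to[0,\infty)$ be a nonnegative mixture of functions $e^{h(s)}$, where each $h$ is $K$-Lipschitz and $h(s)+Ks^2/2$ is convex. Assume that $\max_pf_p(s)$ is attained and positive for every $s$. Then some set of at most $4\lceil\sqrt K\rceil+1$ prices contains, for each $s$, a price that attains this maximum up to a factor $e$.*

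**Proof.** Discard the prices with $f_p\equiv0$. By Hölder's inequality, $\psi_p(s):=\log f_p(s)+Ks^2/2$ is convex. Its slopes lie in $[-K,2K]$. Let $\Psi:=\max_p\psi_p$. For each $s$, choose a maximizer $p(s)$ and a subgradient $\sigma(s)\in[-K,2K]$ of $\psi_{p(s)}$ at $s$. Then

$$\Psi(s')\ge\psi_{p(s)}(s')\ge\Psi(s)+\sigma(s)(s'-s).$$

Combining this with the same inequality for $s$ and $s'$ exchanged, we get

$$0\le\Psi(s')-\psi_{p(s)}(s')\le(\sigma(s')-\sigma(s))(s'-s).$$

In particular, $\sigma$ is nondecreasing.

Let $m:=\lceil\sqrt K\rceil$, and give $s$ the label $(\lfloor ms\rfloor,\lfloor m\sigma(s)/K\rfloor)$. Both coordinates are nondecreasing, with values in $[0,m]$ and $[-m,2m]$. So at most $4m+1$ labels occur. If $s$ and $s'$ share a label, the last display is at most $K/m^2\le1$. It suffices to keep one price $p(s)$ per label. ∎

**Proof of Theorem 3.1, part 1.** Let $A:=\log(G_1^\star/G^\star_{-\infty})$ and $U:=2A+3$. By Lemma D.1, $U=O(\log\log(1/\varepsilon))$. For positive gains $x,y$, let $t:=\frac12|\log(x/y)|$, so that

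$$M_\lambda(x,y)=\sqrt{xy}\,\cosh(\lambda t)^{1/\lambda}. \tag{15}$$

We cover the orders by four ranges, and apply Lemma D.2 to each with $K=2U$.

*The ranges $\lambda=\pm1/(Us^2)$, $s\in[0,1]$.* We interpret $s=0$ by continuity. The inclusion of orders above $1$ is harmless. Put $u:=Us^2$, $z:=t/u$, and

$$D(z):=z\tanh z-\log\cosh z\in[0,\log2].$$

Up to a sign and an additive constant, $\log M_\lambda$ equals $u\log\cosh(t/u)$. The first two derivatives of this expression in $s$ are

$$-2UsD(z)\qquad\text{and}\qquad-2UD(z)+4Uz^2/\cosh^2z .$$

Since $\cosh z\ge\sqrt2\,z$, both are bounded by $2U$ in absolute value. If exactly one gain is zero, the pair contributes nothing to the negative range. In the positive range, its score is a constant times $2^{-Us^2}$, which satisfies the same bounds. Hence Lemma D.2 applies to $G_\lambda(p)$.

*The ranges $\lambda=\pm s/U$, $s\in[0,1]$.* Let $\widetilde G_\lambda(p)$ count only the trades with $\min\{x,y\}\ge e^{-2U}\max\{x,y\}$. This function is upper semicontinuous in $p$, so its maximum is attained. An omitted trade has

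$$M_\lambda(x,y)\le M_{1/U}(x,y)\le\Big(\frac{1+e^{-2}}2\Big)^U\max\{x,y\}\le2e^{-U/2}M_1(x,y).$$

Therefore $0\le G_\lambda-\widetilde G_\lambda\le2e^{-U/2}G_1^\star\le G^\star_{-\infty}/2$, and $\max\widetilde G_\lambda\ge G_\lambda^\star/2$.

The retained trades with positive gains have $t\le U$. By (15), the nonconstant part of $\log M_\lambda$ is $\pm t\chi(st/U)$, where $\chi(z):=\int_0^1\tanh(vz)\,\mathrm dv$. Since $|\chi'|,|\chi''|\le1$, its first two derivatives in $s$ are bounded by $U$. Hence Lemma D.2 applies to $\widetilde G_\lambda(p)$.

The four sets contain $O(\sqrt U)$ prices in total. Each order is served within a factor $2e<6$. ∎

**Proof of Corollary 3.2, upper bound.** Let $\widehat\nu$ be the empirical law of the first $\lfloor T/2\rfloor$ pairs, with objectives $\widehat G_\lambda$. Let

$$\Delta:=\sup_{v,w}\big|(\widehat\nu-\nu)\{s\le v,\ b\ge w\}\big|.$$

The bivariate Dvoretzky–Kiefer–Wolfowitz inequality (Kiefer, 1961) gives $\mathbb E\Delta=O(T^{-1/2})$.

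Each $M_\lambda$ is continuous, nondecreasing and supermodular, with $M_\lambda(0,0)=0$ and $M_\lambda(1,1)=1$. It is thus the distribution function of a probability measure $Q_\lambda$ on $[0,1]^2$, and

$$G_\lambda(p)=\int\mathbb P(S\le p-x,\ B\ge p+y)\,Q_\lambda(\mathrm dx,\mathrm dy).$$

Consequently, $|\widehat G_\lambda-G_\lambda|\le\Delta$ for all orders and prices.

If $\max\widehat G_1<1/T$, then $G_\lambda^\star\le1/T+\Delta$, and we use any lottery $\widehat\pi$. Otherwise, part 1 of Theorem 3.1 gives a lottery $\widehat\pi$ that is $\alpha$-universal for $\widehat\nu$, with $\alpha=O(\sqrt{\log\log T})$. In both cases,

$$G_\lambda^\star\le\alpha\int G_\lambda\,\mathrm d\widehat\pi+(\alpha+1)\Delta+1/T .$$

Drawing the remaining prices from $\widehat\pi$ is therefore $(2\alpha,O(\alpha\sqrt T))$-universal. ∎

## Appendix E. Lower bounds for Section 3

**Lemma E.1 (Incompatible orders).** *For every integer $k\ge1$, there are orders $\lambda_1,\dots,\lambda_k\in(0,1]$ and a market with joint density at most $2$ such that*

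$$G^\star_{-\infty}\ge\exp(-e^{11k^2})\qquad\text{and}\qquad\sum_{i=1}^k\frac{G_{\lambda_i}(p)}{G^\star_{\lambda_i}}\le55\quad\text{for all }p\in[0,1].$$

**Proof.** *Splits and weights.* Set

$$U:=k^2,\qquad t_j:=U+jk,\qquad u_j:=3U-t_j,\qquad\lambda_j:=1/u_j,\qquad z_j:=e^{-2t_j}.$$

For $u,t\in[U,2U]$, define

$$Q(t):=\int_U^t\tanh\frac{v}{3U-v}\,\mathrm dv,\qquad E(u,t):=u\log\cosh\frac tu-Q(t).$$

The weights $w_j:=e^{t_j-Q(t_j)}$ lie in $[1,e^{2U}]$. By (15), $w_jM_{\lambda_i}(z_j,1)=e^{E(u_i,t_j)}$.

We have $\partial_tE(u_i,t)=\tanh(t/u_i)-\tanh(t/(3U-t))$. Since $y/\cosh^2y\ge0.14$ on $[\frac12,2]$, we also have $-\partial_u\tanh(t/u)\ge1/(15U)$ on $[U,2U]^2$. Hence $\partial_tE(u_i,t)$ has the sign of $t_i-t$, and its absolute value is at least $|t_i-t|/(15U)$. Integrating from $t_i$ to $t_j$ gives

$$w_jM_{\lambda_i}(z_j,1)\le e^{-(i-j)^2/30}\,w_iM_{\lambda_i}(z_i,1). \tag{16}$$

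*The market.* Divide $[0,1]$ into $k$ equal cells with centers $p_1,\dots,p_k$. Set

$$N:=\lceil4e^{8U}\rceil,\qquad d_n:=\frac{2^{-n}}{4k}\quad(1\le n\le N),\qquad\eta:=e^{-6U}d_N^3 .$$

For each $j$ and $n$, spread the mass $\eta w_j/(Nd_n)$ uniformly on the rectangle

$$\{(s,b):\ p_j-s\in[z_jd_n,2z_jd_n],\ \ b-p_j\in[d_n,2d_n]\}.$$

These rectangles have disjoint interiors, and both valuations lie in the interior of cell $j$. Since $z_j\ge e^{-4U}$, the density $\eta w_j/(Nz_jd_n^3)$ is at most $1$. Spread the missing mass uniformly on $\{b<s\}$, where no trade occurs. The joint density is then at most $2$.

*The objective in one cell.* We claim that, for every $\lambda$ and every $p$ in cell $j$,

$$G_\lambda(p_j)\ge\eta w_jM_\lambda(z_j,1),\qquad G_\lambda(p)\le5\,\eta w_jM_\lambda(z_j,1). \tag{17}$$

The first bound follows from the monotonicity and homogeneity of $M_\lambda$. For the second, write $p=p_j+h$ and consider the $n$th rectangle of cell $j$.

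- If $h\le z_jd_n$, a trade gives gains of at most $3z_jd_n$ and $4d_n$. Its score is at most $4d_nM_\lambda(z_j,1)$.
- If $z_jd_n<h\le2d_n$, the score is at most $2d_n$. This case occurs for at most $2+\log_2(1/z_j)\le2/z_j$ values of $n$.
- If $h>2d_n$, there is no trade.

Summing over $n$, we get $G_\lambda(p)\le\eta w_j\big[4M_\lambda(z_j,1)+4/(Nz_j)\big]$. Since $4/(Nz_j)\le z_j\le M_\lambda(z_j,1)$, this proves (17).

*Conclusion.* By (16) and (17), every price $p$ in cell $j$ satisfies

$$\sum_{i=1}^k\frac{G_{\lambda_i}(p)}{G^\star_{\lambda_i}}\le5\sum_{m\in\mathbb Z}e^{-m^2/30}\le5(1+\sqrt{30\pi})\le55 .$$

Finally, (17) gives $G^\star_{-\infty}\ge\eta e^{-4U}=e^{-10U}2^{-3N}(4k)^{-3}\ge\exp(-e^{11U})$. ∎

**Proof of Theorem 3.1, part 2.** Apply Lemma E.1 with $k:=\lfloor\sqrt{\log\log(1/\varepsilon)/11}\rfloor$, so that $G^\star_{-\infty}\ge\varepsilon$. Integrating its second inequality against an $\alpha$-universal lottery gives $k/\alpha\le55$. ∎

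**Proof of Corollary 3.2, lower bound.** Apply Lemma E.1 with $k:=\lfloor\sqrt{(\log\log T)/22}\rfloor$, so that $G_\lambda^\star\ge e^{-\sqrt{\log T}}$ for every $\lambda$. Divide the learner's guarantee at order $\lambda_i$ by $TG^\star_{\lambda_i}$, and sum over $i$. This gives

$$k\le55\alpha+kT^{-\delta}e^{\sqrt{\log T}}.$$

For large $T$, it follows that $\alpha\ge k/110$. ∎
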